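\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{Theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corol}{Corollary}
\newtheorem{defi}{Definition}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\krt}{\kappa_{\mathrm{rt}}}
\newcommand{\klin}{\kappa_{\mathrm{lin}}}
\DeclareMathOperator{\rank}{rank}

\begin{document}
\title{A Square-Root Law for the Key Rate of Wiretap Networks with Deterministic Relays}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A sender transmits a private message to one receiver over an acyclic network of $m$ noiseless channels of unrestricted capacity. A wiretapper reads one set of channels from an arbitrary family, and only the sender generates a key. If the relays merely forward, the least key rate $\krt$ is given by the linear program of the wiretap channel II. We determine how far this value can be from the least key rate $\kappa$ of arbitrary codes. Every network satisfies $\ln(1+\krt)\le 2\sqrt{\kappa m}\,\ln(2m)+\ln 2$. For every $k$ between a positive constant and $m$, some network with $\kappa\le k$ attains the order $\sqrt{km}$ up to a factor $m^{o(1)}$. In particular, coding can reduce the key rate from $\exp(m^{1/2-\varepsilon})$ to $\varepsilon$, and the exponent $1/2$ is the best possible. The converse also gives an outer bound on the rate region under imperfect secrecy. Finally, we construct networks in which linear codes, over every finite field and of every block length, need key rate $2^{\Omega(m)}$ although $\kappa=O(m)$, and others in which they need $2^{m^{1/300}}$ although $\kappa\to0$.
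\end{abstract}

\section{Introduction}

\IEEEPARstart{T}{he} amount of key needed to hide a message has been a basic quantity of information-theoretic security since Shannon \cite{Shannon}. In the \textit{wiretap channel II} of Ozarow and Wyner \cite{OW}, the key is private randomness of the sender, and the wiretapper reads a prescribed number of parallel channels. Cai and Yeung \cite{CaiYeung} carried this model to networks. They found the optimal message and key sizes when any $r$ channels of unit capacity may be tapped.

For an \textit{arbitrary} family of wiretap sets, the point-to-point problem is also solved. Cheng and Yeung \cite{ChengYeung} found the least key size. Cheng, Yeung and Shum \cite{CYS} described the whole region of message rates, key rates and equivocations by a linear program, and left the general case open. Their program applies to any network once each path from the sender to the receiver is regarded as a channel. It then describes \textit{routing}, in which the relays only forward.

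Routing is not always optimal. Cheng and Tan \cite{ChengTan} found networks with one relay in which coding saves key, and asked for a systematic assessment of the routing bound. Exact solutions are known for special families. For example, Cai and Hayashi \cite{CaiHayashi} treated line networks in which a prescribed number of channels is tapped in each hop. The hardness results in \cite{CHK,ChanGrant} suggest that no simple formula covers all wiretap networks. This leaves a quantitative question: what does the linear program of \cite{CYS} say about the optimal code in a general network?

In this work we answer that question in the worst case. As in \cite{CYS}, there is one sender, one receiver, and no randomization inside the network. As in \cite{ChengTan}, capacities are unrestricted. Suppose that a network with $m$ channels has a secure code using $k$ bits of key per message bit. We prove that routing then needs at most $2(2m)^{2\sqrt{km}}$ bits. Read in the other direction, this turns the linear program into a lower bound for all codes. We also prove that the order $\sqrt{km}$ in the exponent is correct up to a factor $m^{o(1)}$, for all $k$ between a positive constant and $m$.

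We then show that linear codes can also need exponentially more key than optimal codes. The insufficiency of linear network codes is due to Dougherty, Freiling and Zeger \cite{DFZ}, and Blasiak, Kleinberg and Lubetzky \cite{BKL} amplified it to a polynomial gap for networks with many messages. We use their idea of joining two networks that favor different characteristics. In our examples there is one message, and the optimal key rate is linear in $m$ or even tends to zero.

Section~\ref{sec:model} sets up the model, and Section~\ref{sec:main} states the results. Line networks are treated first, in Section~\ref{sec:line}. The general law is proved in Section~\ref{sec:general}. Section~\ref{sec:linear} concerns linear encoders.

\section{Problem Formulation and Related Result}\label{sec:model}

\subsection{Problem Formulation}

The model has the following components.
\begin{itemize}
\item The network is a finite acyclic directed graph with sender $s$, receiver $t$ and channel set $\cE$, where $|\cE|=m$. Parallel channels are allowed. A \textit{path} is a directed path from $s$ to $t$, regarded as a set of channels. In a \textit{line network} the nodes form a sequence from $s$ to $t$, and each channel joins a node to the next one. The channels between two consecutive nodes form a \textit{hop}.

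\item The message $M$ and the key $K$ are generated at $s$. They are independent and uniform on finite sets, and $H(M)>0$.

\item A \textit{code} assigns to each channel $e$ a symbol $Y_e$ from a finite alphabet of any size. If $e$ leaves $s$, then $Y_e$ is a function of $(M,K)$. Otherwise it is a function of the symbols entering the tail of $e$. The message must be a function of the tuple $W$ of symbols entering $t$.

\item The wiretap sets form a nonempty family $\cA$ of subsets of $\cE$. The wiretapper observes $Y_I=(Y_e:e\in I)$ for one $I\in\cA$. We assume that each wiretap set is disjoint from some path, since otherwise it determines $M$.
\end{itemize}

\begin{defi}
A code is \textit{secure} if $H(M|Y_I)=H(M)$ for all $I\in\cA$. Its \textit{key rate} is $H(K)/H(M)$. It is \textit{linear} if $M$, $K$ and all symbols are vectors, of any lengths, over one finite field, and all encoding maps are linear. It is a \textit{routing code} if the sender forms one share for each path and every channel carries the shares of the paths through it. The infima of the key rate over all secure codes, secure linear codes and secure routing codes are denoted by $\kappa$, $\klin$ and $\krt$.
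\end{defi}

For imperfect secrecy, a tuple $(R_M,R_K,(R_I)_{I\in\cA})$ of nonnegative numbers is \textit{achievable} if there is a sequence of codes, indexed by $n$, such that $H(M)/n\to R_M$, $H(K)/n\to R_K$ and $\liminf H(M|Y_I)/n\ge R_I$ for all $I$.

\subsection{Related Result}

\subsubsection{The Routing Program}
We apply the main theorem of \cite{CYS} with one channel for each path and no capacity constraints.

\begin{Theorem}[\cite{CYS}]\label{thm:CYS}
A tuple is achievable by routing if and only if $R_I\le R_M$ for all $I$ and there are numbers $r_P\ge0$, indexed by the paths, such that
\begin{align}
R_M\le \sum_P r_P&\le R_M+R_K,\\
\sum_{P:\,P\cap I=\emptyset}r_P&\ge R_I,\qquad I\in\cA.\label{eq:CYS}
\end{align}
\end{Theorem}

Rational solutions are attained in \cite{CYS} by linear codes, so $\kappa\le\klin\le\krt$. Put $R_I=R_M$ and use the minimax theorem to obtain
\begin{equation}\label{eq:LP}
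\frac1{1+\krt}
=\max_\pi\min_{I\in\cA}\pi\{P:P\cap I=\emptyset\}
=\min_\mu\max_P\mu\{I:P\cap I=\emptyset\},
\end{equation}
where $\pi$ is a distribution on paths and $\mu$ is a distribution on $\cA$. In particular, $1+\krt\le\min\{2^m,|\cA|\}$. Exponential key rates therefore require exponentially many wiretap sets.

\subsubsection{Outer Codes}
A \textit{linear precode} starts from a uniform source vector $X\in\F^N$ and specifies linear encoding maps, but no message. We regard $Y_I$ and $W$ as linear maps on $\F^N$. In units of $\log|\F|$,
\begin{equation}\label{eq:kernel}
H(W|Y_I)=\dim W(\ker Y_I).
\end{equation}
The next lemma is the usual outer code construction \cite{CaiYeung,CYS}.

\begin{lemma}\label{lem:outer}
If a linear precode satisfies $\dim W(\ker Y_I)\ge a$ for all $I\in\cA$, where $a$ is a positive integer, then over a finite extension of $\F$ it gives a secure linear code with $a$ message symbols and $N-a$ key symbols.
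\end{lemma}
\begin{proof}
Given finitely many subspaces of dimension $a$, there is a linear map $\Theta$ into $\F^a$ that is bijective on each of them, provided that $\F$ is replaced by a large enough extension. Indeed, this asks that a product of determinants, each a nonzero polynomial in the entries of $\Theta$, does not vanish. Choose such a subspace in each $W(\ker Y_I)$ and put $M=\Theta W$. Then $M$ is uniform on every fiber of $Y_I$. Choose $K$ so that $(M,K)$ is an invertible linear function of $X$.
\end{proof}

\section{The Square-Root Law}\label{sec:main}

The following theorem is our main result.

\begin{Theorem}\label{thm:main}
\begin{itemize}
\item[(a)] Every network with $m$ channels satisfies
\begin{equation}\label{eq:main}
1+\krt\le 2\,(2m)^{2\sqrt{\kappa m}}.
\end{equation}
\item[(b)] Fix $0<\delta<1/2$. For all sufficiently large $m$ and all $k$ with $\delta\le k\le m$, there is a network with at most $m$ channels such that
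\[
\kappa\le\klin\le k\qquad\text{and}\qquad \ln(1+\krt)\ge m^{-\delta}\sqrt{km}.
\]
\end{itemize}
\end{Theorem}

The proof of (a) does not need perfect secrecy. It gives the following counterpart of \eqref{eq:CYS} for arbitrary codes.

\begin{corol}\label{cor:region}
Let $(R_M,R_K,(R_I))$ be achievable with all $R_I>0$, and put $R_0=R_M+R_K$. Then there are $r_P\ge0$ with $\sum_Pr_P=R_0$ and
\[
\sum_{P:\,P\cap I=\emptyset}r_P\ \ge\ \frac{R_I}{8}\,(2m)^{-3\sqrt{mR_0/R_I}},\qquad I\in\cA.
\]
\end{corol}

On a line, the exponent depends only logarithmically on $1+\kappa$. The square root of $m$ remains necessary.

\begin{Theorem}\label{thm:line}
\begin{itemize}
\item[(a)] Every line network with $m$ channels satisfies $1+\krt\le2(1+\kappa)^{2\sqrt{m\ln(2m)}}$.
\item[(b)] Fix $0<\varepsilon<1/2$. For all sufficiently large $m$, there is a line network with at most $m$ channels such that $\klin\le\varepsilon$ and $\ln(1+\krt)\ge m^{1/2-\varepsilon}$.
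\end{itemize}
\end{Theorem}

The last theorem replaces routing by arbitrary linear codes.

\begin{Theorem}\label{thm:linear}
\begin{itemize}
\item[(a)] For every $L\ge1$, there is a network with $25L$ channels such that $\kappa\le7L$ and $1+\klin\ge(5/4)^L$.
\item[(b)] For infinitely many $m$, there is a line network with $m$ channels such that $\kappa\le m^{-1/300}$ and $\klin\ge2^{m^{1/300}}$.
\end{itemize}
\end{Theorem}

Part (a) is extremal up to logarithmic factors. We always have $\klin<2^m$, and by \eqref{eq:main}, $\klin\ge2^{\Omega(m)}$ forces $\kappa=\Omega(m/\log^2m)$.

\section{Line Networks}\label{sec:line}

\subsection{Converse}

We begin with facts that hold in every network. For $k>0$, call a code \textit{$k$-efficient} if, for some $R>0$,
\[
H(M)+H(K)\le(1+k)R\qquad\text{and}\qquad H(M|Y_I)\ge R\quad(I\in\cA).
\]
A secure code of key rate at most $k$ is $k$-efficient. For sets of channels put $h(A)=H(Y_A)/R$ and $h(A|B)=h(A\cup B)-h(B)$.

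A \textit{cut} is the set of channels leaving a node set that contains $s$ but not $t$. Since the relays are deterministic, the symbols on a cut determine $W$, and hence $M$. Thus, for every cut $B$ and every $I\in\cA$,
\begin{equation}\label{eq:facts}
h(\cE)\le1+k,\qquad h(B|I)\ge1,\qquad h(I)\le k.
\end{equation}
The third inequality follows from the first two.

\begin{proof}[Proof of Theorem~\ref{thm:line}(a)]
Fix $k>\kappa$, a $k$-efficient code and a distribution $\mu$ on $\cA$. Put $w=\sqrt{m/\ln(2m)}$. We visit the hops in order and select one channel from each, while conditioning the random set $I$ on more and more events. Let $T$, initially empty, be the set of channels that have been conditioned to lie in $I$.

At the current hop $B$, put $\psi=h(B|T)$. Each hop determines the next, so $\psi$ never increases. By \eqref{eq:facts}, $1\le\psi\le1+k$ throughout. All probabilities below are conditional on the earlier events.

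Suppose that $|B|>w$. As in the converse of \cite{CYS}, order $B$ and put $r_e=h(e|\{e'\in B:e'<e\})$. Then $\sum_{e\in B}r_e\le1+k$, while $\sum_{e\in B\setminus I}r_e\ge h(B|I)\ge1$ for every $I$. Hence some $e\in B$ has $\Pr(e\notin I)\ge1/(1+k)$. Select it, condition on $e\notin I$, and move to the next hop. This case occurs at most $m/w$ times.

Suppose that $|B|\le w$. Some $e\in B$ has $h(e|T)\ge\psi/w$. If $\Pr(e\in I)\le1/(2m)$, select $e$, condition on $e\notin I$, and move to the next hop. Otherwise condition on $e\in I$, add $e$ to $T$, and stay at the same hop. The latter step multiplies $\psi$ by at most $1-1/w$, so it occurs at most $w\ln(1+k)$ times in all.

The intersection of the conditioning events implies that the selected path avoids $I$. Its probability is at least
\[
(1+k)^{-m/w}\Bigl(1-\frac1{2m}\Bigr)^m(2m)^{-w\ln(1+k)}
\ge\frac12(1+k)^{-2\sqrt{m\ln(2m)}}.
\]
Apply \eqref{eq:LP} and let $k$ decrease to $\kappa$.
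\end{proof}

\subsection{Achievability}

Each channel will carry the value of one random polynomial at a point, and the wiretapper will read the zero set of a polynomial $g$ of much smaller degree. All multiples of $g$ are then invisible to the wiretapper. The points are chosen so that any fixed path almost always contains a zero of a random $g$.

Let $\cP_j$ be the space of polynomials in $D$ variables over $\F_q$ of total degree at most $j$. For $Z\subseteq\F_q^D$, let $\rho_j(Z)$ be the rank of the functionals $g\mapsto g(z)$, $z\in Z$, on $\cP_j$. The next lemma uses the footprint method \cite{GH}; see \cite{NieWang} for related bounds.

\begin{lemma}\label{lem:foot}
If $q=b^C$ for positive integers $b$ and $C$, then $|Z|\le\rho_{Db}(Z)^C$.
\end{lemma}
\begin{proof}
Fix a monomial order. Let $\Delta$ be the set of exponent vectors of the monomials that are not leading monomials of polynomials vanishing on $Z$. These monomials form a basis of the functions on $Z$, so $|\Delta|=|Z|$. The set $\Delta$ is closed under decreasing coordinates. It lies in $\{0,\dots,q-1\}^D$ because $x_i^q-x_i$ vanishes on $Z$.

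Put $\Delta_0=\Delta\cap\{0,\dots,b-1\}^D$. Its monomials belong to $\cP_{Db}$ and are independent on $Z$, so $|\Delta_0|\le\rho_{Db}(Z)$. Expand $\alpha\in\Delta$ coordinatewise in base $b$ as $\sum_{i=0}^{C-1}b^i\alpha^{(i)}$. Each digit vector satisfies $\alpha^{(i)}\le\alpha$ and hence lies in $\Delta_0$. This is an injection from $\Delta$ into $\Delta_0^C$.
\end{proof}

Given $\varepsilon$, fix an integer $C\ge7$ with $3/C<\varepsilon$, put $D=C^2$, and fix an integer $\Lambda\ge2$ with $(1-1/\Lambda)^D\ge1/(1+\varepsilon)$. Let $b$ be a large power of $2$, and set
\[
q=b^C,\quad d=Db,\quad n=\dim\cP_{\Lambda d},\quad a=\dim\cP_{(\Lambda-1)d},\quad u=b^{D-5C}.
\]
Then $n=\Theta(b^D)$, with constants depending on $\varepsilon$, and
\begin{equation}\label{eq:ratio}
\frac an=\prod_{i=1}^D\frac{(\Lambda-1)d+i}{\Lambda d+i}\ge\frac1{1+\varepsilon}.
\end{equation}
Consider a line with $n$ hops of $4n$ channels each.

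\begin{lemma}\label{lem:points}
For large $b$, one can assign a point $z_e\in\F_q^D$ to every channel so that
\begin{itemize}
\item[1)] evaluation at the points of any one hop is injective on $\cP_{\Lambda d}$;
\item[2)] the set $Z$ of points assigned to any $2u$ channels satisfies $\rho_d(Z)>u$.
\end{itemize}
\end{lemma}
\begin{proof}
Choose the points independently and uniformly. For 1), reveal the points of a hop one by one. As long as evaluation is not injective, some nonzero polynomial in $\cP_{\Lambda d}$ vanishes at all revealed points. By the Schwartz--Zippel lemma, it is nonzero at the next point with probability at least $1-\Lambda d/q\ge1/2$, and then the rank increases. By Hoeffding's inequality, the rank fails to reach $n$ in $4n$ steps with probability at most $e^{-n/2}$. Thus 1) fails with probability at most $ne^{-n/2}$.

If 2) fails, there are disjoint sets $A,A'$ of $u$ channels each such that the functionals of $A'$ on $\cP_d$ lie in the span of those of $A$. Fix $A$, $A'$ and the points of $A$. By Lemma~\ref{lem:foot}, at most $u^C=q^Db^{-5D}$ points have their functional in this span. Hence 2) fails with probability at most
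\[
\bigl((4n^2)^2\,b^{-5D}\bigr)^u=\bigl(O(b^{-D})\bigr)^u.
\]
Both failure probabilities tend to zero.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:line}(b)]
Take the largest $b$ with $8n^2\le m$, so that $m=\Theta(b^{2D})$. Assign points by Lemma~\ref{lem:points}, and let the wiretap sets be
\[
I_g=\{e:g(z_e)=0\},\qquad 0\ne g\in\cP_d.
\]
The source vector is a polynomial $f\in\cP_{\Lambda d}$, and channel $e$ carries $f(z_e)$. By 1), every relay and the receiver can recover $f$ linearly, so this is a linear precode with $W$ injective. The kernel of $Y_{I_g}$ contains $g\cP_{(\Lambda-1)d}$, which has dimension $a$. Lemma~\ref{lem:outer} and \eqref{eq:ratio} give $\klin\le(n-a)/a\le\varepsilon$.

A path $P$ has $n\ge2u$ channels. By 2), it has $u$ channels at whose points the values of a uniform $g\in\cP_d$ are independent and uniform. Conditioning on $g\ne0$ at most doubles probabilities. Since $u/q=b^{D-6C}=\Theta(m^{1/2-3/C})$, a uniform nonzero $g$ satisfies
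\begin{equation}\label{eq:avoid}
\Pr(P\cap I_g=\emptyset)\le2(1-1/q)^u\le\exp(-m^{1/2-\varepsilon})
\end{equation}
for large $m$. Now apply \eqref{eq:LP}.
\end{proof}

\section{General Networks}\label{sec:general}

\subsection{Converse}

A general network has no sequence of hops to follow. We instead condition once, on a set of tapped channels chosen to balance its probability against its entropy. This step is modeled on the passage to a spread family in work on sunflowers \cite{ALWZ}. We then use the familiar fact from unit-capacity flows \cite{EvenTarjan} that a graph has either a short path or a small cut.

\begin{lemma}\label{lem:converse}
If a network has a $k$-efficient code, then for every distribution $\mu$ on $\cA$ some path $P$ satisfies
\[
\mu\{I:P\cap I=\emptyset\}\ge\tfrac12(2m)^{-2\sqrt{km}}.
\]
\end{lemma}
\begin{proof}
Put $w=\sqrt{m/k}$, and choose $T\subseteq\cE$ to maximize
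\[
\Phi(T)=\mu\{I:T\subseteq I\}\,(2m)^{w\,h(T)}.
\]
Since $\Phi(T)\ge\Phi(\emptyset)=1$, the set $T$ lies in a wiretap set. By \eqref{eq:facts}, $h(T)\le k$, and so
\begin{equation}\label{eq:cost}
\mu\{I:T\subseteq I\}\ge(2m)^{-wk}.
\end{equation}
Let $\mu'$ be $\mu$ conditioned on $T\subseteq I$. Call a channel $e$ \textit{heavy} if $h(e|T)\ge1/w$, and \textit{light} otherwise. By maximality,
\[
1\ge\frac{\Phi(T\cup\{e\})}{\Phi(T)}=\mu'\{I:e\in I\}\,(2m)^{w\,h(e|T)}.
\]
Each heavy channel is therefore tapped with $\mu'$-probability at most $1/(2m)$. Call $I$ \textit{good} if it contains $T$ and contains no heavy channel. The good sets have $\mu'$-probability at least $1/2$.

We claim that every good $I$ is avoided by a path with at most $m/w$ light channels. Delete $I$, give light channels length $1$ and heavy channels length $0$, and let $L<\infty$ be the distance from $s$ to $t$. For $0\le j<L$, let $B_j$ be the set of channels outside $I$ that leave the set of nodes at distance at most $j$. Each such channel is light and goes from distance $j$ to distance $j+1$. Hence the sets $B_j$ are disjoint. Since $B_j\cup I$ contains a cut and $T\subseteq I$,
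\[
1\le h(B_j|I)\le\sum_{e\in B_j}h(e|T)\le\frac{|B_j|}{w}.
\]
Summing over $j$ gives $L\le m/w$, as claimed.

There are at most $(m+1)^{\lfloor m/w\rfloor}\le(2m)^{m/w}$ sets of at most $m/w$ channels. For each one that is the set of light channels of some path, fix one such path. A good $I$ avoids a path exactly when it avoids the light channels of that path. By the claim, every good $I$ avoids one of the fixed paths. One of them is thus avoided with $\mu'$-probability at least $\frac12(2m)^{-m/w}$. Combine this with \eqref{eq:cost}, noting that $wk+m/w=2\sqrt{km}$.
\end{proof}

Theorem~\ref{thm:main}(a) follows from \eqref{eq:LP} by letting $k$ decrease to $\kappa$.

\begin{proof}[Proof of Corollary~\ref{cor:region}]
The conclusion is homogeneous in the rates, and it is preserved under limits by compactness. It suffices to treat one code with $H(M)+H(K)=R_0$ and $H(M|Y_I)\ge R_I$. For $i\ge0$, the code is $2^i$-efficient for the family $\cA_i=\{I:R_0/R_I\le2^i\}$. By Lemma~\ref{lem:converse} and \eqref{eq:LP}, some path distribution $\pi_i$ avoids each member of $\cA_i$ with probability at least $\frac12(2m)^{-2\sqrt{2^im}}$. If $\cA_i$ is empty, take any $\pi_i$. Put $r_P=R_0\sum_{i\ge0}2^{-i-1}\pi_i(P)$. The least $i$ with $I\in\cA_i$ satisfies $2^i<2R_0/R_I$, and its term alone gives the stated bound.
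\end{proof}

\subsection{Achievability}\label{sec:switch}

By Theorem~\ref{thm:line}(a), lines cannot attain the general bound when $k$ is a positive power of $m$. On a line, the key for the later hops must itself be protected in the earlier hops. The following device delivers key directly from the sender without creating a secure shortcut.

\begin{defi}
A \textit{switch} from a node $v$ to a node $v'$ consists of a new node $v''$, an input channel $v\to v''$, a key channel $s\to v''$ and an output channel $v''\to v'$. Every wiretap set contains exactly one channel of the switch: either the key channel, in which case the switch is \textit{on}, or the output channel, in which case it is \textit{off}.
\end{defi}

A path through a key channel also uses the output channel, so it meets every wiretap set. In our precodes, each key channel carries its own coordinate of the source vector, and the output is the sum of the input and that coordinate. To exhibit a vector in $\ker Y_I$, we set this coordinate to zero if the switch is on, and to the negative of the input if it is off. The tapped channel then carries zero. The output equals the input in the first case and zero in the second. We call this the \textit{invisible setting} of the switch.

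\begin{lemma}\label{lem:stages}
Fix $0<\varepsilon<1/2$. For all sufficiently large $m'$ and all $J\ge1$, there is a network with at most $Jm'$ channels such that $\klin\le8J\log_2m'$ and $\ln(1+\krt)\ge J(m')^{1/2-\varepsilon}$.
\end{lemma}
\begin{proof}
Take the line constructed for Theorem~\ref{thm:line}(b) with $m'$ in place of $m$, and let $B$ be its first hop. Let $\beta_1,\dots,\beta_\nu$ be a basis of $\F_q$ over $\F_2$, so that $\nu\le\log_2m'$.

A \textit{stage} consists of an entry node, a copy of the line, and $4n\nu$ switches from the entry node to the first node of the line. The switches are indexed by $(e,i)\in B\times\{1,\dots,\nu\}$. A stage has $4n^2+12n\nu\le8n^2\le m'$ channels. For nonzero $g\in\cP_d$, write $g(z_e)=\sum_ig_{e,i}\beta_i$ with $g_{e,i}\in\F_2$. The corresponding wiretap set of the stage contains $I_g$, and turns switch $(e,i)$ on exactly when $g_{e,i}=1$.

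Connect $J$ stages in series. The first entry node is $s$, the last node of each line is the next entry node, and the last line ends at $t$. All key channels start at $s$. The wiretapper chooses a polynomial separately in each stage.

Choose these polynomials independently and uniformly. A path that uses a key channel never avoids the wiretap set. Every other path traverses all $J$ lines. Hence \eqref{eq:avoid} and \eqref{eq:LP} give the bound on $\krt$.

For the precode, extend the scalars as in the proof of Lemma~\ref{lem:outer} to obtain a linear map $\Theta:\cP_{\Lambda d}\to\cP_{(\Lambda-1)d}$ that is bijective on each of the finitely many spaces $g\cP_{(\Lambda-1)d}$. The polynomials $g$ still have coefficients in $\F_q$. The source vector consists of a polynomial in $\cP_{(\Lambda-1)d}$, which is held by the first entry node, and one coordinate for each switch. Each stage operates as follows.
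\begin{itemize}
\item The entry node holds $x\in\cP_{(\Lambda-1)d}$ and sends $\beta_ix(z_e)$ to switch $(e,i)$.
\item The first node of the line adds the $\nu$ outputs belonging to each $e\in B$. It applies to these sums a fixed linear left inverse of evaluation on $B$, and obtains $f\in\cP_{\Lambda d}$.
\item The line carries the values of $f$ as before. Its last node computes $\Theta f$ for the next stage.
\end{itemize}
In the invisible setting, the sum belonging to $e$ is $g(z_e)x(z_e)$. Thus $f=gx$, and the channels in $I_g$ carry zero. The map $x\mapsto\Theta(gx)$ is bijective. Proceeding stage by stage, every initial polynomial extends to a vector in $\ker Y_I$, and distinct initial polynomials give distinct values of $W$. Hence $\dim W(\ker Y_I)\ge a$. By Lemma~\ref{lem:outer} and \eqref{eq:ratio}, $\klin\le4n\nu J/a\le8\nu J$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
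Put $\varepsilon=\delta/2$. If $k\le m^\delta$, then $m^{-\delta}\sqrt{km}\le m^{1/2-\varepsilon}$ and Theorem~\ref{thm:line}(b) suffices. Otherwise apply Lemma~\ref{lem:stages} with $J=\lfloor km^{-\delta/2}\rfloor$ and $m'=\lfloor m/J\rfloor\ge\lfloor m^{\delta/2}\rfloor$. For large $m$, we get $\klin\le8J\log_2m\le k$ and
\[
\ln(1+\krt)\ge m^{-\varepsilon}\sqrt{Jm/2}\ge\tfrac12m^{-3\delta/4}\sqrt{km}\ge m^{-\delta}\sqrt{km}.\qedhere
\]
\end{proof}

\section{Linear Encoders}\label{sec:linear}

We now prove Theorem~\ref{thm:linear}. Each network has two halves, one suited to characteristic $2$ and the other to characteristic $3$. Two observations are used in both parts.

First, in a secure code the distribution of $Y_I$ is the same for all values of the message. With a fresh key, such a code can carry any random variable whose alphabet fits into its message set, and $Y_I$ is independent of everything generated before that key. Repeating both codes sufficiently often makes the cost of fitting one alphabet into another negligible. This allows codes over different fields to be joined.

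Second, by \eqref{eq:kernel}, a secure linear code with source vector $(M,K)\in\F^N$ has at most $\dim W(\ker Y_I)$ message symbols. To prove $1+\klin\ge\tau$, it suffices to find, for every linear precode, a wiretap set with $\dim W(\ker Y_I)\le N/\tau$. We choose this set one stage at a time. On reaching a stage, let $V$ be the space of source vectors that vanish on all channels tapped so far. Let $A$ be the linear map giving the symbols that enter the stage's entry node, or the identity if that node is $s$. We follow the quantity
\[
\lambda=\dim A(V),
\]
which starts at $N$ and ends at $\dim W(\ker Y_I)$.

\subsection{Key Rate Linear in the Network Size}

\begin{proof}[Proof of Theorem~\ref{thm:linear}(a)]
For $p\in\{2,3\}$, a \textit{$p$-stage} has $p+1$ switches from its entry node to a middle node, followed by two parallel channels $e_0,e_1$ to its exit node. It has $p+2$ wiretap sets:
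\begin{itemize}
\item $I_0$ turns all switches on and contains $e_0$;
\item $I_i$, for $1\le i\le p+1$, turns only switch $i$ off and contains $e_1$.
\end{itemize}
Connect $L$ $2$-stages and then $L$ $3$-stages in series, with all key channels starting at $s$. The wiretapper chooses separately in each stage. There are $11L+14L=25L$ channels.

\textit{Converse.} Consider any linear precode and one $p$-stage. On $\ker Y_{I_i}$, a switch that is off outputs zero. A switch that is on receives zero on its key channel, so its output is a fixed linear function of $A$. Hence both $Y_{e_0}$ and $Y_{e_1}$ are linear functions of $A$ on $\ker Y_{I_i}$. Moreover, there are linear maps $G_1,\dots,G_{p+1}$ on $A(V)$, independent of $i$, such that
\[
Y_{e_1}=Q_iA\ \text{ on }V\cap\ker Y_{I_i},\qquad Q_i=\sum_{j\ne i}G_j,\qquad 0\le i\le p+1.
\]
Let $\lambda_i$ be the next value of $\lambda$ if $I_i$ is chosen. Under $I_0$ we have $Y_{e_0}=0$, and under the other choices we have $Y_{e_1}=0$. Therefore
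\[
\lambda_0\le\rank Q_0,\qquad \lambda_i\le\lambda-\rank Q_i\quad(i\ge1).
\]
In particular, $\lambda$ never increases. We also have $\sum_{i\ge1}Q_i=pQ_0$. If the characteristic is not $p$, then $\rank Q_0\le\sum_{i\ge1}\rank Q_i$, and so $\sum_{i=0}^{p+1}\lambda_i\le(p+1)\lambda$. Some choice gives $\lambda_i\le\frac{p+1}{p+2}\lambda\le\frac45\lambda$. Over any field this applies to at least $L$ stages, so $1+\klin\ge(5/4)^L$.

\textit{Achievability.} Choose nonzero $c_1,\dots,c_{p+1}$ with sum zero, in $\F_4$ if $p=2$ and in $\F_3$ if $p=3$. The entry node sends its symbol $x$ to every switch. If the outputs are $y_j$, put $Y_{e_0}=\sum_jc_jy_j$ and $Y_{e_1}=\sum_jy_j$. The exit node keeps $Y_{e_0}+Y_{e_1}$. In the invisible setting, $(Y_{e_0},Y_{e_1})$ equals $(0,x)$ under $I_0$ and $(-c_ix,0)$ under $I_i$, $i\ge1$. The tapped channel carries zero, and the exit node holds a nonzero multiple of $x$. By Lemma~\ref{lem:outer}, $L$ consecutive $p$-stages have a secure code with one message symbol and $(p+1)L$ key symbols.

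The sender first runs the encoder of the second half, with key rate $4L$. This produces the symbols for the key channels of that half, which are sent directly, and one symbol $x$ of the same size as the message. The sender delivers $x$ to the entry of the second half by the secure code of the first half, with key rate $3L$. The observation in the first half is independent of the message and of all symbols in the second half. The combined code is secure, and $\kappa\le7L$.
\end{proof}

\subsection{Vanishing Key Rate}

The second part rests on a characteristic-dependent rank inequality. Earlier inequalities of this kind appear in \cite{BKL,DFZ2}. The one below compares two averages, which lets it pass to Cartesian powers. Amplification by products follows the idea of \cite{BKL}.

\begin{lemma}\label{lem:rank}
Let $p$ be prime and $D\ge2$. Let $Z\subseteq\F_p^D$ be a disjoint union of bases $B_1,\dots,B_\ell$, with no two vectors of $Z$ proportional. Put $Z_g=\{z\in Z:g\cdot z=0\}$. Let $U_z$, $z\in Z$, be subspaces of a finite-dimensional space $U$ over a field of characteristic different from $p$, and put $r(S)=\dim\sum_{z\in S}U_z$. Then
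\begin{equation}\label{eq:rank}
\frac1{p^D-1}\sum_{g\ne0}r(Z_g)\ \ge\ \frac{1-\ell^{-1/(p-1)}}{1+p^{1-D}}\cdot\frac1\ell\sum_{i=1}^\ell r(B_i).
\end{equation}
\end{lemma}
\begin{proof}
Extend the field to contain a primitive $p$th root of unity $\omega$. Let $\Omega$ be the space of functions $f:\F_p^D\to U$ with $f(g)\in\sum_{z\in Z_g}U_z$ for every $g$. Then $\dim\Omega=\sum_gr(Z_g)$.

Every $f$ has a unique expansion $\sum_\alpha\chi_\alpha\hat f(\alpha)$, where $\chi_\alpha(g)=\omega^{\alpha\cdot g}$ and $\hat f(\alpha)\in U$. For $y\in U_z$, the function
\begin{equation}\label{eq:linefn}
\sum_{c\in\F_p}\chi_{\alpha+cz}\,y
\end{equation}
vanishes unless $g\cdot z=0$, so it belongs to $\Omega$. Order $\F_p^D$ totally, and let $S_\alpha$ be the set of $z\in Z$ for which $\alpha$ is last in $\alpha+\F_pz$. Filter $\Omega$ by the last index with a nonzero coefficient. By \eqref{eq:linefn}, the quotient at $\alpha$, identified with a subspace of $U$, contains $U_z$ for all $z\in S_\alpha$. Hence
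\[
\sum_gr(Z_g)\ge\sum_\alpha r(S_\alpha).
\]
Now order the indices by independent uniform labels in $[0,1]$. The lines $\alpha+\F_pz$ meet only at $\alpha$. Given the label $\theta$ of $\alpha$, the set $S_\alpha$ therefore contains each $z$ independently with probability $\theta^{p-1}$. Writing $S(\eta)$ for a random subset of this kind with inclusion probability $\eta$, we obtain
\begin{equation}\label{eq:random}
p^{-D}\sum_gr(Z_g)\ge\int_0^1\mathbb E\,r(S(\theta^{p-1}))\,d\theta.
\end{equation}

Put $r(B|T)=r(B\cup T)-r(T)$. We use Shearer's inequality in the following form: if a random $S\subseteq B$ contains each element with probability at least $\eta$, then $\mathbb E\,r(S|T)\ge\eta\,r(B|T)$. It follows by ordering $B$ and averaging $r(S|T)\ge\sum_{z\in S}r(z|T\cup\{z'\in B:z'<z\})$.

Let $\bar r$ be the left side of \eqref{eq:rank}. Each $z$ lies in $Z_g$ for a fraction $(p^{D-1}-1)/(p^D-1)\ge1/(p+1)$ of the nonzero $g$. Thus $r(Z_0)=r(Z)\le(p+1)\bar r$, and the left side of \eqref{eq:random} is at most $(1+p^{1-D})\bar r$.

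For the right side, put $a_i=\mathbb E\,r(S(\eta)\cap(B_1\cup\dots\cup B_i))$. Shearer's inequality gives $a_i\ge a_{i-1}+\eta(r(B_i)-a_{i-1})$, so $a_\ell\ge\sum_i\eta(1-\eta)^{\ell-i}r(B_i)$. Averaging over the cyclic shifts of the bases yields
\[
\mathbb E\,r(S(\eta))\ge\bigl(1-(1-\eta)^\ell\bigr)\,\frac1\ell\sum_ir(B_i).
\]
Finally, $\int_0^1(1-\theta^{p-1})^\ell\,d\theta\le\int_0^\infty e^{-\ell\theta^{p-1}}d\theta\le\ell^{-1/(p-1)}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:linear}(b)]
Take $D=10$, with $\ell=50$ for $p=2$ and $\ell=1600$ for $p=3$. Every hyperplane misses $p^9>10\ell$ projective points, so the bases in Lemma~\ref{lem:rank} can be chosen greedily. In both cases the factor in \eqref{eq:rank} exceeds $\gamma=0.97$.

Fix a large integer $j$. A stage is now a line with channel set $Z^j$. Its hops are the products $B_{i_1}\times\dots\times B_{i_j}$, in any order. Its wiretap sets are the products $Z_{g_1}\times\dots\times Z_{g_j}$ with all $g_i\ne0$. Connect $J=\lceil1.07^j\rceil$ stages for $p=2$ and $J$ stages for $p=3$ in series, with a separate choice of wiretap set in each. Then $m\le2J\cdot16000^j\le4\cdot17120^j$.

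\textit{Converse.} In a stage, put $r(S)=\dim Y_S(V)$. This is the rank function of a family of subspaces of the dual of $V$. Suppose that the characteristic is not $p$. Apply Lemma~\ref{lem:rank} in one coordinate at a time, summing the subspaces over fixed sets in the other coordinates. The average rank of a wiretap set is then at least $\gamma^j$ times the average rank of a hop.

Every hop determines the last hop $B$ of the stage, so some wiretap set $I$ has $r(I)\ge\gamma^jr(B)$. All symbols of the stage are functions of $A$. The next value of $\lambda$ is therefore
\[
r(B|I)\le\min\{r(B),\ \lambda-\gamma^jr(B)\}\le\frac{\lambda}{1+\gamma^j}.
\]
Over any field this applies to at least $J$ stages, and $\lambda$ does not increase in the others. Hence
\[
1+\klin\ge(1+\gamma^j)^J\ge2^{J\gamma^j}\ge2^{1.0379^j}.
\]

\textit{Achievability.} In the half belonging to $p$, let the source vector be a linear functional $X$ on $(\F_p^{10})^{\otimes j}$. In every stage, channel $(z_1,\dots,z_j)$ carries $X(z_1\otimes\dots\otimes z_j)$. Each hop is a basis and determines $X$. A wiretap set of one stage has rank at most $9^j$, so the taps in the whole half have rank at most $J9^j$, out of $10^j$. By Lemma~\ref{lem:outer}, each half has a secure code of key rate $O(0.963^j)$. Send the message and key of the second half through the secure code of the first. This gives $\kappa=O(0.963^j)$.

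Since $17120^{1/300}<1.034$, while $1.0379$ and $1/0.963$ both exceed $1.037$, the two stated bounds hold for large $j$.
\end{proof}

\section{Conclusion}

For networks with one sender, one receiver, deterministic relays and unrestricted capacities, we have compared the linear program of the wiretap channel II with the optimal code. Among networks with at most $m$ channels and optimal key rate at most $k$, the largest value of $\ln(1+\krt)$ is $\sqrt{km}$ up to a factor $m^{o(1)}$, for $k$ between a positive constant and $m$. When $k$ is of order $m$, linear codes can be as costly as this law permits. For constant $k$, we have only placed the corresponding exponent of $m$ for linear codes between $1/300$ and $1/2$. Its value remains open, as does the sharp form of the law when $k$ decreases polynomially in $m$.

\end{document}
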